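# A short proof of convergence for a resolvent algorithm for equilibrium problems on the dual of a Banach space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the two convergence theorems of Chen, Cho and Wan for a monotone equilibrium problem with a bifunction on a dual space. The space is uniformly convex and smooth, the problem has a solution, and the anchoring weights of the algorithm are summable. One chain of inequalities shows that the retractions of the iterates onto the solution set converge strongly to the retraction of any weak cluster point. Weak convergence of the iterates follows when the duality mapping is weakly sequentially continuous, the relaxation weights stay away from 1, and the step sizes stay away from 0. An example shows that weak sequential continuity must be understood in its usual sense.

**Mathematics Subject Classification:** 47H09; 47J25; 65J15.

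**Keywords:** equilibrium problem, resolvent, sunny generalized nonexpansive retraction, asymptotic center, weak convergence

## 1 Introduction

Given a set $\Omega$ and a real function $g$ on $\Omega\times\Omega$, the *equilibrium problem* asks for a point $\bar x\in\Omega$ with $g(\bar x,y)\ge0$ for every $y\in\Omega$. Convex minimization and variational inequalities are special cases. The existence theory is developed in [1], and resolvent methods in Hilbert spaces in [2].

Ibaraki and Takahashi [3] and Kohsaka and Takahashi [4] studied sunny generalized nonexpansive retractions, which play the role of metric projections in Banach spaces. Takahashi and Zembayashi [5] then treated the following problem. Let $J$ be the duality mapping of a smooth Banach space $E$, let $C\subset E$ be such that $J(C)$ is closed and convex, and let $f:J(C)\times J(C)\to\mathbb R$. One seeks $\bar x\in C$ with

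$$f(J\bar x,Jy)\ge0,\quad\forall y\in C. \tag{1.1}$$

Write $EP(f)$ for the solution set and $R$ for the sunny generalized nonexpansive retraction onto it.

Chen, Cho and Wan [6, Theorems 3.1 and 3.2] analyzed the algorithm (3.1) below in uniformly convex and uniformly smooth spaces. Under conditions on $f$ and on the parameters, they showed that $\{Rx_n\}$ converges strongly, and that $\{x_n\}$ converges weakly to the same point if $J$ is weakly sequentially continuous. Theorems of this two-part form appear earlier in [7–9]. The proof in [6] first shows that $\{Rx_n\}$ is a Cauchy sequence, using a two-index estimate and a modulus of convexity. A second argument identifies the weak limit, using Xu's inequality [10] and the uniform continuity and strict monotonicity of $J$.

The aim of this paper is to replace both arguments by one. We name the limit at the outset: it is $R\bar x$, where $\bar x$ is any weak cluster point of $\{x_n\}$. The single line (3.4) then gives $Rx_n\to R\bar x$, and the weak limit is identified at no further cost. None of the devices just listed is needed. Uniform smoothness is relaxed to smoothness, and the conditions on the parameters are weakened.

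The idea behind this choice is Edelstein's asymptotic center [11]. For Fejér monotone sequences in Hilbert spaces, it is known that the projections converge to the asymptotic center, and that this center is the projection of each weak cluster point; see [12, Proposition 11.18] and [13, Lemma 3.2 and Fact 3.3]. Our contribution is a direct proof of the corresponding statement for (3.1) in Banach spaces. The lemmas of Section 2 are known. We prove them all, including the solvability of each step of the algorithm, so that only textbook facts are imported.

Two points in the formulation of [6] need comment. First, $EP(f)\ne\emptyset$ is assumed there tacitly, since otherwise $R$ does not exist. Second, the definition of weak sequential continuity printed in [6] has strong convergence in its premise, and so holds in every smooth space. We use the usual definition. Section 4 shows that the weak convergence theorem is false under the printed one.

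## 2 Preliminaries

Throughout, $E$ is a real uniformly convex and smooth Banach space, and $\to$ and $\rightharpoonup$ denote strong and weak convergence. The duality mapping is determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. We use these standard facts [14]:

- $E$ is reflexive, and $J:E\to E^*$ is a bijection.
- $J$ and $J^{-1}$ are the Gâteaux derivatives of $\frac12\|\cdot\|^2$ on $E$ and on $E^*$, respectively.

We call $J$ *weakly sequentially continuous* if $x_n\rightharpoonup x$ implies $Jx_n\rightharpoonup Jx$.

The function $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$ is convex in $x$ and satisfies

$$\phi(x,y)\ge(\|x\|-\|y\|)^2, \tag{2.1}$$

$$\phi(x,y)=\phi(x,z)+\phi(z,y)+2\langle z-x,Jy-Jz\rangle. \tag{2.2}$$

Fix a nonempty set $C\subset E$ such that $D=J(C)$ is closed and convex. As in [6], the bifunction $f:D\times D\to\mathbb R$ is assumed to satisfy, for all $q,v,w\in D$:

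(A1) $f(v,v)=0$;

(A2) $f(v,w)+f(w,v)\le0$;

(A3) $\limsup_{t\to0^+}f(q+t(v-q),w)\le f(q,w)$;

(A4) $f(v,\cdot)$ is convex and lower semicontinuous.

**Definition 2.1.** Let $Q:E\to S$ be a retraction onto a set $S\subset E$. It is *sunny* if $Q(Qx+t(x-Qx))=Qx$ for all $x\in E$ and $t>0$. It is *generalized nonexpansive* if $\phi(Qx,p)\le\phi(x,p)$ for all $x\in E$ and $p\in S$.

**Lemma 2.1** (see [15]). *If $\phi(a_n,b_n)\to0$ and one of the sequences $\{a_n\}$, $\{b_n\}$ is bounded, then $a_n-b_n\to0$.*

*Proof.* By (2.1) and a subsequence argument, we may assume that $\|a_n\|$ and $\|b_n\|$ have a common limit $c$. The case $c=0$ is clear. If $c>0$, then $\|a_n+b_n\|\,\|b_n\|\ge\langle a_n+b_n,Jb_n\rangle\to2c^2$. Hence $\|a_n+b_n\|\to2c$, and uniform convexity gives the claim. □

**Lemma 2.2** (Minty's lemma; see [1]). *A point $q\in D$ satisfies $f(q,w)\ge0$ for all $w\in D$ if and only if $f(w,q)\le0$ for all $w\in D$. In particular, $J(EP(f))$ is closed and convex.*

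*Proof.* Necessity follows from (A2). For sufficiency, put $w_t=q+t(w-q)$ with $0<t<1$. Then

$$0=f(w_t,w_t)\le tf(w_t,w)+(1-t)f(w_t,q)\le tf(w_t,w),$$

and (A3) gives $f(q,w)\ge0$. The last assertion follows from (A4). □

**Lemma 2.3** (see [1, 5]). *For $x\in E$ and $r>0$, exactly one $u\in C$ satisfies*

$$f(Ju,Jy)+\frac1r\langle u-x,Jy-Ju\rangle\ge0,\quad\forall y\in C. \tag{2.3}$$

*Moreover,*

$$\phi(x,u)+\phi(u,p)\le\phi(x,p),\quad\forall p\in EP(f). \tag{2.4}$$

*Proof.* If $u$ solves (2.3) and $p\in EP(f)$, then $\langle u-x,Jp-Ju\rangle\ge rf(Jp,Ju)\ge0$ by (A2). So (2.2) gives (2.4). If $u'$ is another solution, adding the two inequalities gives $\phi(u,u')+\phi(u',u)=2\langle u-u',Ju-Ju'\rangle\le0$. Thus $u=u'$ by Lemma 2.1.

For existence we follow [1]. The bifunction

$$g(v,w)=2rf(v,w)+\|w\|^2-\|v\|^2-2\langle x,w-v\rangle$$

satisfies (A1)–(A4). Each set $K_w=\{q\in D:g(w,q)\le0\}$ is closed and convex. It is also bounded, because $f(w,\cdot)$ has a continuous affine minorant, so it is weakly compact.

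Suppose that $K_{w_1}\cap\dots\cap K_{w_m}=\emptyset$, and let $P$ be the convex hull of $w_1,\dots,w_m$. Since $P$ is compact, the convex set $\{(g(w_i,q))_{i\le m}:q\in P\}+[0,\infty)^m$ is closed in $\mathbb R^m$, and it misses $0$. Separation gives $\lambda_i\ge0$ with sum $1$ such that $\sum_i\lambda_ig(w_i,q)>0$ on $P$. At $q=\sum_j\lambda_jw_j$, however, this sum is at most $\sum_{i,j}\lambda_i\lambda_jg(w_i,w_j)\le0$, a contradiction.

Hence some $q$ lies in every $K_w$. By Lemma 2.2, $g(q,q+t(w-q))\ge0$ for $w\in D$ and $0<t<1$. Use $f(q,q+t(w-q))\le tf(q,w)$, divide by $2rt$, and let $t\to0^+$. This gives (2.3) for $u=J^{-1}q$. □

**Lemma 2.4** (see [3, 4]). *If $EP(f)\ne\emptyset$, there is exactly one sunny generalized nonexpansive retraction $R$ of $E$ onto $EP(f)$, and*

$$\phi(x,Rx)+\phi(Rx,p)\le\phi(x,p),\quad\forall x\in E,\ p\in EP(f). \tag{2.5}$$

*Proof.* By Lemma 2.2, we may apply Lemma 2.3 to the set $EP(f)$ and the zero bifunction. Let $Rx$ be the resulting unique $z\in EP(f)$ with $\langle z-x,Jp-Jz\rangle\ge0$ for all $p\in EP(f)$. This condition shows that $R$ is a sunny retraction, and (2.4) becomes (2.5).

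If $Q$ is any sunny generalized nonexpansive retraction onto $EP(f)$ and $z=Qx$, then $\phi(z,p)\le\phi(z+t(x-z),p)$ for $t>0$. Differentiating at $t=0$ gives the condition defining $Rx$, so $Q=R$. □

## 3 Main results

Let $\{\alpha_n\},\{\beta_n\}\subset[0,1]$ and $\{r_n\}\subset(0,\infty)$. The algorithm of [6], with an arbitrary starting point, is

$$\begin{cases}x_0\in E,\\ u_n\in C\text{ with }f(Ju_n,Jy)+\dfrac1{r_n}\langle u_n-x_n,Jy-Ju_n\rangle\ge0,\quad\forall y\in C,\\ x_{n+1}=\alpha_nx_0+(1-\alpha_n)\big(\beta_nx_n+(1-\beta_n)u_n\big).\end{cases} \tag{3.1}$$

It is well defined by Lemma 2.3. We do not require $x_n\in C$.

**Theorem 3.1.** *Let $E$ be uniformly convex and smooth, let $J(C)$ be closed and convex, and let $f$ satisfy (A1)–(A4) with $EP(f)\ne\emptyset$. Suppose that $\sum_n\alpha_n<\infty$. Then the sequence $\{x_n\}$ in (3.1) is bounded, and $\{Rx_n\}$ converges strongly to a point $\omega\in EP(f)$. Moreover, $\omega=R\bar x$ for every weak cluster point $\bar x$ of $\{x_n\}$.*

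*Proof.* For $p\in EP(f)$, the convexity of $\phi(\cdot,p)$ and (2.4) give

$$\begin{aligned}\phi(x_{n+1},p)&\le\alpha_n\phi(x_0,p)+\beta_n\phi(x_n,p)+(1-\beta_n)\phi(u_n,p)\\&\le\alpha_n\phi(x_0,p)+\phi(x_n,p)-(1-\beta_n)\phi(x_n,u_n).\end{aligned} \tag{3.2}$$

Put $t_n=\sum_{k\ge n}\alpha_k$. By (3.2), $\phi(x_n,p)+t_n\phi(x_0,p)$ decreases to a limit $\ell(p)$. Thus $\phi(x_n,p)\to\ell(p)$, and $\{x_n\}$ is bounded by (2.1).

Let $x_{n_k}\rightharpoonup\bar x$, and put $\omega=R\bar x$. The function $\phi(\cdot,p)-\phi(\cdot,\omega)$ is continuous and affine. Its limit along $\{x_{n_k}\}$ is therefore

$$\ell(p)-\ell(\omega)=\phi(\bar x,p)-\phi(\bar x,\omega)\ge0,\quad\forall p\in EP(f), \tag{3.3}$$

where the inequality comes from (2.5). Put $z_n=Rx_n$. Using (3.3), the definition of $\ell$, and (2.5) in turn, we get

$$\ell(\omega)\le\ell(z_n)\le\phi(x_n,z_n)+t_n\phi(x_0,z_n)\le\phi(x_n,\omega)-\phi(z_n,\omega)+t_n\phi(x_0,z_n). \tag{3.4}$$

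The sequence $\{z_n\}$ is bounded, since $\phi(z_n,\omega)\le\phi(x_n,\omega)$. As $t_n\to0$ and $\phi(x_n,\omega)\to\ell(\omega)$, (3.4) forces $\phi(z_n,\omega)\to0$. By Lemma 2.1, $z_n\to\omega$. □

**Theorem 3.2.** *In addition to the hypotheses of Theorem 3.1, suppose that $\limsup_n\beta_n<1$, that $\liminf_nr_n>0$, and that $J$ is weakly sequentially continuous. Then $x_n\rightharpoonup\omega=\lim_nRx_n$.*

*Proof.* Since $\phi(x_n,p)$ converges and $\alpha_n\to0$, (3.2) gives $\phi(x_n,u_n)\to0$. Hence $x_n-u_n\to0$ by Lemma 2.1.

Let $x_{n_k}\rightharpoonup\bar x$. Then $u_{n_k}\rightharpoonup\bar x$, so $Ju_{n_k}\rightharpoonup J\bar x$ and $J\bar x\in D$. For $w\in D$, (A4), (A2) and (3.1) give

$$f(w,J\bar x)\le\liminf_{k\to\infty}f(w,Ju_{n_k})\le\lim_{k\to\infty}\frac1{r_{n_k}}\langle u_{n_k}-x_{n_k},w-Ju_{n_k}\rangle=0.$$

By Lemma 2.2, $\bar x\in EP(f)$. Theorem 3.1 now gives $\bar x=R\bar x=\omega$. So the bounded sequence $\{x_n\}$ has $\omega$ as its only weak cluster point. □

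**Remark 3.1.** These results contain Theorems 3.1 and 3.2 of [6], read as explained in the introduction. Indeed, uniform smoothness implies smoothness, and the condition $\liminf_n\beta_n(1-\beta_n)>0$ of [6] implies $\limsup_n\beta_n<1$. The unrelaxed case $\beta_n=0$ is now also covered.

## 4 A test of the continuity hypothesis

This section is not used in the proofs above. It shows that Theorem 3.2 fails if $J$ is only assumed to be norm-to-weak* continuous, which is the definition printed in [6]. We adapt the mechanism of the Hilbert space examples of weak but not strong convergence [16, 17], using the Gaussian curve of Bauschke and Tung [18].

**Example 4.1.** *There is a uniformly convex and uniformly smooth space $E$ with the following property. For $C=E$, some $f$ satisfying (A1)–(A4) has $EP(f)\ne\emptyset$, and yet a sequence (3.1) with $\alpha_n=0$, $\beta_n=\frac12$ and $r_n\ge1$ has no weak cluster point in $EP(f)$.*

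*The space.* Let $H=L^2(\mathbb R)$, with inner product $\xi\cdot\eta$ and norm $|\xi|$. Give $E=\mathbb R\times H$ the norm $(s^4+|\xi|^4)^{1/4}$. As an $\ell^4$-sum of two Hilbert spaces, $E$ is uniformly convex and uniformly smooth. For $(s,\xi)\ne0$,

$$J(s,\xi)=(s^4+|\xi|^4)^{-1/2}(s^3,|\xi|^2\xi).$$

For $0<\rho\le1$, let $\sigma(\rho)\in(1,2)$ be the root of $s^6-s^4=\rho^4$. It increases with $\rho$. If $|\gamma|=1$, then $J(\sigma(\rho),\rho\gamma)=(1,c\gamma)$ for some $c>0$.

*The vectors.* For $k\ge0$, put $\tau_k=\log(k+1)$, and let $\gamma_k$ be the normalization in $H$ of $t\mapsto e^{-2(t-\tau_k)^2}$. Then $\gamma_j\cdot\gamma_k=e^{-(\tau_j-\tau_k)^2}$ and $\gamma_k\rightharpoonup0$. Starting from $\xi_1=\gamma_0$, define for $k\ge1$

$$\rho_k=\frac{\xi_k\cdot\gamma_{k+1}}{\gamma_k\cdot\gamma_{k+1}},\qquad d_k=\xi_k-\rho_k\gamma_k,\qquad\xi_{k+1}=\rho_k\gamma_k+2^{-k}d_k.$$

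Note that $\xi_{k+1}=(1-2^{-k})\rho_k\gamma_k+2^{-k}\xi_k$. By induction, $\xi_k$ is a combination of $\gamma_0,\dots,\gamma_{k-1}$ with positive coefficients of sum at most $1$, and $0<\rho_k\le1$. Also

$$\rho_{k+1}\ge\xi_{k+1}\cdot\gamma_{k+2}\ge(1-2^{-k})e^{-4/k^2}\rho_k,$$

so $\rho_*=\inf_k\rho_k>0$.

For $j<k$, the ratio $(\gamma_j\cdot\gamma_m)/(\gamma_k\cdot\gamma_m)$ is strictly decreasing in $m$. Hence so is $(d_k\cdot\gamma_m)/(\gamma_k\cdot\gamma_m)$, which vanishes at $m=k+1$. Therefore

$$d_k\cdot\gamma_k>0\ge d_k\cdot\gamma_m,\quad\forall m>k. \tag{4.1}$$

*The bifunction.* Choose $\lambda_k\in(0,2^{-k}]$ recursively so that $\lambda_k|d_k|\le\lambda_j\,d_j\cdot\gamma_j$ for $1\le j<k$. Define

$$F(t,v)=|t-1|+\sup_{k\ge1}\lambda_k\,d_k\cdot v,\qquad f(a,b)=F(b)-F(a)\quad(a,b\in E^*).$$

Since $\lambda_kd_k\to0$, the convex function $F$ is continuous and $F(t,v)\ge|t-1|$. So $f$ satisfies (A1)–(A4). As $F(1,0)=0$ and $J(s,0)=(s,0)$, the point $(s,0)$ belongs to $EP(f)$ exactly when $s=1$.

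By (4.1) and the choice of the $\lambda_k$, the supremum at $v=c\gamma_k$, $c>0$, is attained at the index $k$. Thus

$$(\theta,\lambda_kd_k)\in\partial F(1,c\gamma_k)\quad\text{for }|\theta|\le1,\ c>0. \tag{4.2}$$

*The iterates.* Take $x_0=(2,\gamma_0)$, and divide the indices $n\ge0$ into consecutive blocks of lengths $1,2,3,\dots$. If $n$ has position $i\in\{0,\dots,k-1\}$ in the $k$th block, set $r_n=2^{-i}/\lambda_k\ge1$. We claim that

$$x_n=(s_n,\rho_k\gamma_k+2^{-i}d_k)\ \text{ with }\sigma(\rho_*)\le s_n\le2,\qquad u_n=(\sigma(\rho_k),\rho_k\gamma_k).$$

The formula for $x_0$ holds. If the formula for $x_n$ holds, then $u=(\sigma(\rho_k),\rho_k\gamma_k)$ satisfies $(x_n-u)/r_n\in\partial F(Ju)$ by (4.2). This is the inequality defining $u_n$, so $u_n=u$. Averaging gives the formula for $x_{n+1}$; at the end of a block, use $\xi_{k+1}=\rho_{k+1}\gamma_{k+1}+d_{k+1}$.

The $H$-components of $u_n$ tend weakly to $0$. Since $x_{n+1}=\frac12(x_n+u_n)$, so do those of $x_n$. Every weak cluster point of $\{x_n\}$ is therefore of the form $(s,0)$ with $s\ge\sigma(\rho_*)>1$, and lies outside $EP(f)$. □
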